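# A Short Proof of Uniform Convergence for Feature Screening by Subsampling

Claude

*Autonomous unpublished manuscript*

## A Background and Discussions

### A.1 The Problem and the Idea of the Proof

When a dataset does not fit in memory, the marginal screening of Fan and Lv (2008) can be run on subsamples. Zhu, Pan, Wu and Wang (2022), abbreviated ZPWW, combine the subsample R-squared statistics in three ways: by averaging (AVS), by averaging after jackknife debiasing (DAS), and by aggregating moments (AMS). Their main result is that these measures converge uniformly over the features, and that the jackknife lowers the bias from order $n^{-1}$ to order $n^{-2}$. Screening consistency follows. Their proof goes through three measures, two sampling schemes and two types of covariate, using seventeen technical lemmas.

This note proves the result from four elementary lemmas. Two observations shorten the argument.

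First, after a smooth cutoff, the jackknife statistic has first derivatives $O(n^{-1})$ and mixed second derivatives $O(n^{-2})$ at *every* sample (Lemma E.1). It therefore concentrates as a whole, and no tail bound is needed for any Taylor term.

Second, we condition on the sampled indices instead of on the data. The rows stay independent, and the sampling scheme enters only through how often rows are used and repeated. One argument then serves both schemes and both types of covariate. It also improves the dependence on the number of levels.

We refer to ZPWW's theorems and hypotheses as they are stated or used in their Supplementary Material. We recover their uniform convergence results (Theorems 1–4, B.2 and B.4) and their screening results (Theorems 6 and 7). Two points in those statements need correction, as explained in Section B. Their Theorem 5, on standard errors, is a separate result and is not treated here.

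### A.2 Related Work

For a single smooth function of a mean, Wu, Zhu and Wang (2023) obtain the bias orders $n^{-1}$ and $n^{-2}$ and the variance order $(nB)^{-1}+N^{-1}$ under sampling with replacement. Pan et al. (2021) obtain this variance order under sequential sampling. Li et al. (2020) prove uniform convergence of aggregated measures computed on disjoint segments, with no jackknife.

Several of our tools are known. Lemma E.2 is a sub-exponential form of the inequality of McDiarmid (1989); see Kontorovich (2014), Lei (2018) and Maurer and Pontil (2021). Fixing the design and counting how often each observation is used is the approach of Maurer (2022) to incomplete U-statistics. The orders $n^{-1}$ and $n^{-2}$ in Lemma E.1 are those of the "weak interactions" of Maurer and Pontil (2018). The cancellation in Lemma E.4 goes back to Quenouille (1956).

### A.3 Screening Measures and Sampling Schemes

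The rows $O_1,\dots,O_N$ are independent and identically distributed, and each contains a response $Y$ and the covariates. Their law may depend on $N$. We consider $p\ge2$ features of one type. For mixed data, apply the results to each type.

Feature $j$ is a set $\mathcal C_j$ of columns. A quantitative feature has $\mathcal C_j=\{X_j\}$. A qualitative feature with $l_j$ levels has the level indicators $\mathcal C_j=\{Z_{j1},\dots,Z_{j(l_j-1)}\}$. For a column $X$ write $\pi=\pi_X=E(X^2)$. Let $\pi_{\min}$ be the smallest $\pi$, and let $L=\max_j|\mathcal C_j|$. We scale so that $\mathrm{var}(Y)=1$ and $E(X_j^2)=1$. Thus $L=\pi_{\min}=1$ for quantitative features. The population measure is
$$\mathcal R_j^2=\sum_{X\in\mathcal C_j}\{E(XY)\}^2/\pi_X .$$

The index vectors $(I_{k1},\dots,I_{kn})$, $1\le k\le B$, are drawn independently of each other and of the data. Here $n\le N$ and $n\to\infty$. Under random addressing (RAS), the $n$ indices are drawn uniformly with replacement. Under sequential addressing (SAS), they are consecutive, and the first is uniform on $\{1,\dots,N-n+1\}$.

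Let $\langle f\rangle_k$ be the mean of $f$ over subsample $k$. Put $\langle f\rangle=B^{-1}\sum_k\langle f\rangle_k$ and $v_k=\langle Y^2\rangle_k-\langle Y\rangle_k^2$. A fraction with zero denominator is set to zero. Define
$$R^2_{(k)j}=\frac1{v_k}\sum_{X\in\mathcal C_j}\frac{\langle XY\rangle_k^2}{\langle X^2\rangle_k},$$
and let $R^2_{(k)j,-m}$ be the same statistic with position $m$ deleted. The three measures are
$$R^2_{j,\mathrm{AVS}}=\frac1B\sum_kR^2_{(k)j},\qquad R^2_{j,\mathrm{DAS}}=\frac1B\sum_k\Big\{nR^2_{(k)j}-\frac{n-1}n\sum_{m=1}^nR^2_{(k)j,-m}\Big\},$$
$$R^2_{j,\mathrm{AMS}}=\frac{Q_j}{V},\qquad Q_j=\sum_{X\in\mathcal C_j}\frac{\langle XY\rangle^2}{\langle X^2\rangle},\qquad V=\frac1B\sum_kv_k .$$

## B Theoretical Properties of the Screening Measures

The effective sample size and the basic rate are
$$N_*=\min\{nB,N\},\qquad r=(\log p/N_*)^{1/2}.$$

### B.1 Uniform Convergence of the AVS and DAS Measures

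**Assumption B.1 (Distribution).** *For a fixed constant $K$, we have $E\exp(Y^2/K)\le2$ and the following.*

(a) (Quantitative Covariates) *$E\exp(X_j^2/K)\le2$ for all $j$.*

(b) (Qualitative Covariates) *$E(Y^2\mid Z_{jl}=1)\le K$ for all $j,l$.*

ZPWW use part (b) in their Sections C.1 and C.5, in the form $E(Z_{jl}Y)=O(\pi)$ and $\mathrm{var}(Z_{jl}Y)=O(\pi)$.

**Assumption B.2 (Dimensionality for AVS and DAS).** $\log(pLB)\ll(n\pi_{\min})^{1/2}$.

**Theorem B.3.** *Suppose Assumptions B.1 and B.2 hold, and the scheme is RAS or SAS. Let $\widehat R_j^2$ be the AVS or the DAS measure. Then there are nonrandom $\Delta_j$ such that*
$$\max_j|\widehat R^2_j-\mathcal R_j^2-\Delta_j|=O_p(r+L/N).$$
*For a constant $C$ depending only on $K$, they satisfy the following bounds.*

*(a) For quantitative features, $|\Delta_j|\le Cn^{-1}$ for AVS and $|\Delta_j|\le Cn^{-2}$ for DAS.*

*(b) For qualitative features, $|\Delta_j|\le Cn^{-1}l_j$ for AVS and $|\Delta_j|\le Cn^{-2}\sum_{X\in\mathcal C_j}\pi_X^{-1}$ for DAS.*

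Section C.1 contains the proof.

### B.2 Uniform Convergence of the AMS Measure

**Assumption B.4 (Dimensionality for AMS).** *We have $\log p=O(N_*^\gamma)$ for a fixed $\gamma<1$, and $\log(1/\pi_{\min})=O(\log N_*)$.*

**Theorem B.5.** *Suppose Assumptions B.1 and B.4 hold, and the scheme is RAS or SAS. For every fixed $\eta>0$,*
$$\max_j|(1-n^{-1})R^2_{j,\mathrm{AMS}}-\mathcal R_j^2|=O_p(r+LN_*^{\eta-1}).$$

Section C.2 contains the proof.

**Remark.** The factor $1-n^{-1}$ is absent from ZPWW, and it is the first correction. It is forced by centering $Y$ within each subsample, as in their Section C.1, and it does not change the ranking of features. It disappears if $v_k$ uses the divisor $n-1$, or if $Y$ is centered at the pooled mean.

### B.3 Recovering the Rate $N^{-\nu}$

ZPWW state their conclusions with error $O_p(N^{-\nu})$, where $\nu\in[0,1/2)$. For every measure and scheme, their conditions imply
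$$L^2\log p\ll nBN^{-2\nu}.\tag{B.1}$$
For AVS and DAS they also include Assumption B.2. For AMS they imply $nB\pi_{\min}\to\infty$ and $\log p\ll n^\gamma$ for some $\gamma<1$.

If $nB=O(N)$, our assumptions therefore follow from theirs. With $\eta=1/2$, both of our error rates are $O(Lr)$, which is $o(N^{-\nu})$ by (B.1).

For larger $nB$, the same holds once $nB$ is read as $\min\{nB,N\}$ in their conditions. In fact, when $nB\ge N$, Theorem B.3 gives the rate $N^{-\nu}$ as soon as $\log p=O(N^{1-2\nu})$ and $L=O(N^{1-\nu})$.

**Remark.** This restriction in terms of $N$ is the second correction. Without one, the conclusion is false. Let $Y$ be a symmetric sign and $X_j=YU_j$, where the $U_j$ are independent signs with mean $1/2$, independent of $Y$. Then $\mathcal R_j^2=1/4$. Take RAS with $n\asymp N^{1/2}$, $B=N^2$, $\log p\asymp N^{1/10}$ and $\nu=0.49$. These choices satisfy ZPWW's Assumption B.1(a).

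Here $R^2_{(k)j}=\langle U_j\rangle_k^2/(1-\langle Y\rangle_k^2)$. Hoeffding's inequality gives $R^2_{j,\mathrm{AVS}}=\overline U_j^2+O_p(N^{-1/2}\log N)$ uniformly in $j$, where $\overline U_j$ is the whole-sample mean. By binomial moderate deviations, $\max_j\overline U_j-1/2$ has exact order $(\log p/N)^{1/2}\asymp N^{-0.45}$. This exceeds both $N^{-\nu}$ and $n^{-1}$. The discrepancy comes from ZPWW's Lemma E.2, where a conditional Bernstein bound is centered at the population mean instead of the whole-sample mean.

## C Proof of the Main Theorems

Throughout, $|x|$ is the $\ell_1$ norm. The constants $c,C>0$, and those hidden in $\lesssim$, do not depend on $N,n,B$ or the column. Let $\mathcal I$ be the array of all sampled indices, and define
$$a_i=\frac{\#\{(k,m):I_{km}=i\}}{nB},\qquad t_k=\#\{m<m':I_{km}=I_{km'}\},\qquad \bar t=\frac1{n^2B}\sum_kt_k .$$
Thus $\langle f\rangle=\sum_ia_if(O_i)$, and $t_k$ counts the tied pairs in subsample $k$.

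We use two textbook facts (Vershynin, 2018, Chapter 2).

* **Bernstein's inequality.** The mean of $s$ independent copies of a variable in $[0,M]$ with expectation $\mu$ is further than $t$ from $\mu$ with probability at most $2\exp[-st^2/\{2M(\mu+t/3)\}]$.
* **Sub-Gaussian sums.** If the $W_i$ are independent and $E\exp(W_i^2/\kappa^2)\le2$, then $S=\sum_iw_i(W_i-EW_i)$ satisfies $E\exp\{S^2/(C\kappa^2\|w\|_2^2)\}\le2$.

### C.1 Proof of Theorem B.3

Assumption B.2 gives $n\pi_{\min}\to\infty$. In Steps 1–5 we suppose that $n\pi_{\min}\ge(\log n)^2$, which is automatic for quantitative features. Step 6 removes this restriction.

**Step 1. (One formula for all columns)** For a column $X$, use positive and negative parts to define
$$D=D_X=\big((XY)^+/\pi,\ (XY)^-/\pi,\ X^2/\pi,\ Y^+,\ Y^-,\ Y^2\big)\in\mathbb R_+^6,$$
$$g(x)=\frac{(x_1-x_2)^2}{x_3\{x_6-(x_4-x_5)^2\}},\qquad \theta=E(D).$$
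Then $R^2_{(k)j}=\sum_{X\in\mathcal C_j}\pi g(\langle D\rangle_k)$ and $\mathcal R_j^2=\sum_{X\in\mathcal C_j}\pi g(\theta)$.

By Assumption B.1, every $\theta$ lies in one compact set
$$\Theta=\{x:|x|\le C,\ x_3=1,\ x_6-(x_4-x_5)^2=1\}.$$
Fix $\epsilon>0$ and a smooth, compactly supported function $G$ that equals $g$ within distance $\epsilon$ of $\Theta$.

Let $\xi_j=\sum_{X\in\mathcal C_j}\pi|D|$ and $M=(n/\pi)^{1/2}$. We have
$$E\exp(\xi_j/C)\le2,\qquad E|D|^2\lesssim\pi^{-1},\qquad P(|D|>M)\lesssim n^{-8}e^{-c\sqrt{n\pi}}.\tag{C.1}$$
For a quantitative feature, all three bounds follow from $\xi_j=|D|\lesssim1+X_j^2+Y^2$.

For a qualitative feature, at most one indicator is nonzero and $\sum\pi\le1$. Hence $\xi_j\lesssim1+Y^2$, *however many levels there are*. The second bound follows from Assumption B.1(b). For the third, $|D|>M$ forces $1+|Y|>\sqrt{n\pi}/2$ or $|Y|+Y^2>\sqrt n/2$. This has probability $\lesssim e^{-cn\pi}+e^{-c\sqrt n}$, which suffices because $n\pi\ge(\log n)^2$.

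**Step 2. (Replacing $g$ by $G$)** Fix a column and a subsample $k$, and put $D^\circ=D\,I(|D|\le M)$. By (C.1), $D=D^\circ$ on the whole subsample except with probability $O(e^{-c\sqrt{n\pi}})$. Also $|E(D^\circ)-\theta|\le E|D|^2/M=o(1)$.

The coordinates of $D^\circ$ lie in $[0,M]$ and have bounded means, and $n/M=\sqrt{n\pi}$. Under SAS, apply Bernstein's inequality to the subsample. Under RAS, apply it first to the $N\ge n$ rows and then, given the rows, to the subsample. In both cases $|\langle D\rangle_k-\theta|\le\epsilon/2$ except with probability $O(e^{-c\sqrt{n\pi}})$. On these events, deleting one position moves the mean by at most $2M/(n-1)=o(1)$.

By Assumption B.2, we may take a union bound over the at most $pLB$ pairs of a column and a subsample. So with probability tending to one, for all $j$,
$$\widehat R_j^2=F_j\stackrel{\text{def}}{=}\frac1B\sum_k\sum_{X\in\mathcal C_j}\pi\,T\big(D(O_{I_{k1}}),\dots,D(O_{I_{kn}})\big).$$
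Here $T$ is $T_{\mathrm{AVS}}$ or $T_{\mathrm{DAS}}$, defined by
$$T_{\mathrm{AVS}}(x_1,\dots,x_n)=G(\bar x),\qquad T_{\mathrm{DAS}}(x_1,\dots,x_n)=nG(\bar x)-\frac{n-1}n\sum_mG(\bar x_{-m}),\tag{C.2}$$
where $\bar x$ is the mean of the $n$ vectors and $\bar x_{-m}$ is the mean without $x_m$. It remains to study $F_j$.

**Step 3. (Fluctuation)** Condition on $\mathcal I$. Row $i$ fills $nBa_i$ positions. By the first bound of Lemma E.1, replacing $O_i$ by $O_i'$ changes $F_j$ by at most $Ca_i\{\xi_j(O_i)+\xi_j(O_i')\}$. Lemma E.2 and a union bound over $j$ give
$$\max_j|F_j-E(F_j\mid\mathcal I)|=O_p\big(\|a\|_2\sqrt{\log p}+\|a\|_\infty\log p\big)=O_p(r).\tag{C.3}$$
The last equality uses Lemma E.3 with $\eta=1/4$, and $\log p\le n^{1/2}\le N_*^{1/2}$.

**Step 4. (Removing ties)** Suppose one row fills $w\ge2$ positions of a subsample. Let $f(x,y)$ be the value of $T$ with $x$ in one of these positions and $y$ in the other $w-1$. Let $D,D'$ be independent copies, independent of the remaining arguments. By symmetry,
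$$E\{f(D,D)-f(D',D)\}=\tfrac12E\{f(D,D)-f(D',D)-f(D,D')+f(D',D')\}.$$
By the second bound of Lemma E.1, the absolute value of this is
$$\lesssim(w-1)n^{-2}E|D-D'|^2\lesssim(w-1)/(n^2\pi).$$
Giving that one position a fresh row removes exactly $w-1$ tied pairs. Removing all ties from subsample $k$ therefore changes the expectation of $T$ by $O\{t_k/(n^2\pi)\}$.

Put $\mu_j=\sum_{X\in\mathcal C_j}\pi\,ET(D_1,\dots,D_n)$, where the $D_m$ are independent copies of $D$. By Lemma E.3,
$$\max_j|E(F_j\mid\mathcal I)-\mu_j|\lesssim L\bar t=O_p(L/N).\tag{C.4}$$

**Step 5. (Bias)** Set $\Delta_j=\mu_j-\mathcal R_j^2$. Then (C.3) and (C.4) give the stated rate. To bound $\Delta_j$, we check the moments in Lemma E.4, with $e=D-\theta$.

By (C.1), $E|e|^2\lesssim\pi^{-1}$, and $\pi|D|\le\xi_j$ has bounded moments of each order. Hence
$$E|e|^4\lesssim M^2E|D|^2+\{E|D|^8\,P(|D|>M)\}^{1/2}\lesssim n\pi^{-2}.$$
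Since $g$ is quadratic in its first two coordinates, each nonzero term of $\nabla^3G(\theta)[e,e,e]$ contains one of the last four coordinates of $e$. Therefore
$$|E\nabla^3G(\theta)[e,e,e]|\lesssim E\{|e|^2(1+X^2/\pi+Y^2)\}\lesssim\pi^{-2}.$$
The last step uses $X^2\le1$ for an indicator, and $\pi=1$ otherwise.

Lemma E.4 now shows that $|ET-g(\theta)|$ is $O\{(n\pi)^{-1}\}$ for AVS and $O\{(n\pi)^{-2}\}$ for DAS. Multiplying by $\pi$ and summing over $\mathcal C_j$ proves (a) and (b).

**Step 6. (Very rare levels)** Call a level rare if $n\pi<(\log n)^2$. If one exists, Assumption B.2 forces $LB=n^{o(1)}$. Put $\kappa^2=\log n$. For each rare column, divide the first two coordinates of $D$ by $\kappa$, and replace its weight $\pi$ by $\pi\kappa^2$ in the sums over $\mathcal C_j$. The statistics and $\mathcal R_j^2$ are unchanged, and $|D|$ only decreases.

The bounds (C.1) still hold. In the tail bound, $e^{-cn\pi}$ becomes $e^{-cn\pi\log n}$, which suffices because $n\pi\to\infty$. For the first bound, let $\chi_j$ indicate that feature $j$ takes a rare level. Then $E\chi_j\le L(\log n)^2/n\le n^{-1/2}$. Hence $\xi_j\lesssim1+Y^2+\kappa^2\chi_j$, and $E\exp(\kappa^2\chi_j/2)\le2$.

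Steps 2–5 therefore apply. The rare columns contribute $O_p(L\kappa^2/n)$ in total to Steps 4 and 5. This is $o_p\{(nB)^{-1/2}\}$, and hence $o_p(r)$, because $LB=n^{o(1)}$. We may thus omit the rare columns from $\Delta_j$, which completes the proof. □

### C.2 Proof of Theorem B.5

We may assume $\eta\le(1-\gamma)/2$, so that $N_*^{\eta-1}\log p=O(r)$. Lemmas E.2 and E.3 then give
$$\max_j|\langle f_j\rangle-Ef_j|=O_p(r)\quad\text{whenever }\max_jE\exp(|f_j|/C)\le2.\tag{C.5}$$

**Step 1. (Numerator)** Put $b_X=E(XY)/\pi_X$, so that $|b_X|\le\sqrt K$. Completing the square gives the identity
$$Q_j=\langle f_j\rangle+S_j,\qquad f_j=\sum_{X\in\mathcal C_j}(2b_XXY-b_X^2X^2),\qquad S_j=\sum_{X\in\mathcal C_j}\frac{\langle X(Y-b_XX)\rangle^2}{\langle X^2\rangle}.$$
We have $Ef_j=\mathcal R_j^2$, and (C.5) applies to $f_j$ for both types of feature. For quantitative features, (C.5) also gives $\max_jS_j=O_p(r^2)$, since $r\to0$.

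For a qualitative feature, condition on $\mathcal I$ and on the level of that feature in every row. Within the level with indicator $X$, the response has mean $b_X$, and the mean of $\exp(Y^2/K)$ is at most $2/\pi_{\min}$. By Jensen's inequality, the mean of $\exp(Y^2/\kappa^2)$ is at most 2, where now $\kappa^2=K\log_2(2/\pi_{\min})$.

The terms of $S_j$ are conditionally independent. Each is the square of a centered weighted sum over one level. Its squared weights add up to $\sum a_i^2/\sum a_i\le\|a\|_\infty$, with both sums taken over that level. Thus the conditional mean of $\exp\{S_j/(C\kappa^2\|a\|_\infty)\}$ is at most $2^L$. Markov's inequality, a union bound and Lemma E.3 with $\eta/2$ give
$$\max_jS_j=O_p\{\kappa^2\|a\|_\infty(L+\log p)\}=O_p(LN_*^{\eta-1}+r).$$

**Step 2. (Denominator)** Let $y=(Y_i-EY)_{i\le N}$, and let $u_k\in\mathbb R^N$ list the relative frequencies of the rows in subsample $k$. Then
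$$V=y^\top\{\mathrm{diag}(a)-H\}y,\qquad H=B^{-1}\sum_ku_ku_k^\top .$$
The matrix $H$ has nonnegative entries and row sums $a_i$, so $\|H\|_F\le\|a\|_2$. The $y_i$ are independent and centered, with bounded fourth moments. Hence
$$\mathrm{var}(V\mid\mathcal I)\lesssim\|\mathrm{diag}(a)-H\|_F^2\lesssim\|a\|_2^2,\qquad E(V\mid\mathcal I)=1-\mathrm{tr}(H)=1-n^{-1}-2\bar t .$$
Lemma E.3 gives $V=1-n^{-1}+O_p(N_*^{-1/2})$. Since the $\mathcal R_j^2$ are bounded, dividing $Q_j$ by $V$ proves the theorem. □

## D Screening Consistency

The passage to screening is the standard argument, also used by ZPWW. Let $Y$ be centered. Suppose the covariance matrix of the normalized columns $X/\sqrt{\pi_X}$ has largest eigenvalue at most $\tau_{\max}$. Let $\mathcal M_T$ be the true model and $R_{\min}=\min_{j\in\mathcal M_T}\mathcal R_j^2$. For any of the three measures, put $\widehat{\mathcal M}=\{j:\widehat R_j^2>c_\theta\}$.

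**Theorem D.1.** *Assume the conditions of Theorem B.3 or B.5, according to the measure used. Suppose that $0<c_\theta\le R_{\min}/2$ and that the rate in that theorem is $o(c_\theta)$. For AVS and DAS, suppose also that $\max_j|\Delta_j|\le c_\theta/4$. Then, under RAS or SAS,*
$$P\big(\mathcal M_T\subset\widehat{\mathcal M}\ \text{ and }\ |\widehat{\mathcal M}|<2\tau_{\max}/c_\theta\big)\to1 .$$

The choice $c_\theta=R_{\min}/2$ gives ZPWW's bound $m_{\max}=4\tau_{\max}/R_{\min}$, in our scaling $\mathrm{var}(Y)=1$.

*Proof.* By Theorem B.3 or B.5, with probability tending to one, two implications hold for all $j$. If $\mathcal R_j^2\ge2c_\theta$, then $\widehat R_j^2>c_\theta$. If $\widehat R_j^2>c_\theta$, then $\mathcal R_j^2>c_\theta/2$. The first gives the inclusion.

For the size bound, let $W$ be the vector of normalized columns and $b=E(WY)$. Then $\|b\|_2^2=\mathrm{cov}(b^\top W,Y)\le\tau_{\max}^{1/2}\|b\|_2$. Hence $\sum_j\mathcal R_j^2=\|b\|_2^2\le\tau_{\max}$, and the second implication finishes the proof. □

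## E Technical Lemmas

In Lemmas E.1 and E.4, $G$ is smooth and compactly supported on $\mathbb R^6$, and the constants depend only on $G$.

**Lemma E.1.** *Let $T$ be either function in (C.2), and let $\nabla_i$ denote the derivative in $x_i$. Everywhere on $(\mathbb R_+^6)^n$,*
$$|\nabla_iT|\le C/n,\qquad|\nabla_{i'}\nabla_iT|\le C/n^2\quad(i\ne i').$$

*Proof.* For $T_{\mathrm{AVS}}$ this is the chain rule. For $T_{\mathrm{DAS}}$, differentiation gives
$$\nabla_iT=\frac1n\Big[\nabla G(\bar x)+\sum_{m\ne i}\{\nabla G(\bar x)-\nabla G(\bar x_{-m})\}\Big],$$
$$\nabla_{i'}\nabla_iT=\frac1{n(n-1)}\Big[\nabla^2G(\bar x)+\sum_{m\ne i,i'}\{\nabla^2G(\bar x)-\nabla^2G(\bar x_{-m})\}\Big].$$
So it suffices to bound $\sum_m|\phi(\bar x)-\phi(\bar x_{-m})|$ for a Lipschitz function $\phi$ supported in $\{|x|\le R\}$.

If $|\bar x|\le2R$, use the Lipschitz property and
$$\sum_m|\bar x-\bar x_{-m}|=\frac1{n-1}\sum_m|x_m-\bar x|\le4|\bar x|\le8R.$$
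Here nonnegativity gives $\sum_m|x_m|=n|\bar x|$.

If $|\bar x|>2R$, then $\phi(\bar x)=0$. Nonnegativity also gives $|\bar x_{-m}|+|\bar x_{-m'}|\ge|\bar x|$ for $m\ne m'$. So at most one $\bar x_{-m}$ lies in the support of $\phi$, and the sum is at most $\sup|\phi|$. □

**Lemma E.2.** *Let $a_1,\dots,a_N\ge0$ be fixed, and let $\xi\ge0$ satisfy $E\exp\{\xi(O_i)/C_0\}\le2$. Suppose that replacing $O_i$ by $O_i'$ changes $F(O_1,\dots,O_N)$ by at most $a_i\{\xi(O_i)+\xi(O_i')\}$. Then, with $C$ depending only on $C_0$, for all $t>0$,*
$$P\big\{|F-EF|>C(\|a\|_2\sqrt t+\|a\|_\infty t)\big\}\le2e^{-t}.$$

*Proof.* Let $d_i=E(F\mid O_1,\dots,O_i)-E(F\mid O_1,\dots,O_{i-1})$. Then $|d_i|\le a_i\{\xi(O_i)+E\xi\}$. Since $e^x\le1+x+x^2e^{|x|}$,
$$E(e^{\lambda d_i}\mid O_1,\dots,O_{i-1})\le\exp(C\lambda^2a_i^2)\quad\text{for }|\lambda|\le c/\|a\|_\infty .$$
Iterating gives $Ee^{\lambda(F-EF)}\le\exp(C\lambda^2\|a\|_2^2)$. Apply Markov's inequality with $\lambda=\pm\min\{\sqrt t/\|a\|_2,\ c/\|a\|_\infty\}$. □

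**Lemma E.3.** *Under RAS or SAS, for every fixed $\eta>0$,*
$$\|a\|_2=O_p(N_*^{-1/2}),\qquad\|a\|_\infty=O_p(N_*^{\eta-1}),\qquad\bar t=O_p(N^{-1}).$$

*Proof.* Under RAS, $nBa_i$ is binomial with parameters $nB$ and $1/N$. Under SAS, it is binomial with $B$ trials and success probability at most $\min\{1,n/(N-n+1)\}\le2n/N$. In both cases its mean $\lambda_i$ satisfies $\lambda_i\le2nB/N$ and $\sum_i\lambda_i=nB$.

For a fixed integer $s\ge2$, the $s$th moment of a binomial variable with mean $\lambda$ is at most $C_s(\lambda+\lambda^s)$. Hence $E\|a\|_s^s\le C_s'N_*^{1-s}$. Taking $s=2$ gives the first claim, and taking $s\ge1/\eta$ gives the second.

Finally, $\bar t=0$ under SAS, and $Et_k=\binom n2/N$ under RAS. □

**Lemma E.4.** *Let $D_1,\dots,D_n$ be independent and identically distributed, with mean $\theta$ and finite fourth moments. Put $e=D_1-\theta$ and $\beta=E\nabla^3G(\theta)[e,e,e]/6$. With the functions in (C.2) evaluated at $D_1,\dots,D_n$,*
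$$|ET_{\mathrm{AVS}}-G(\theta)|\lesssim\frac{E|e|^2}n,\qquad|ET_{\mathrm{DAS}}-G(\theta)|\lesssim\frac{|\beta|+(E|e|^2)^2}{n^2}+\frac{E|e|^4}{n^3}.$$

*Proof.* The first bound is Taylor's formula, since the linear term has mean zero.

For the second, write $G=G_3+\rho$, where $G_3$ is the cubic Taylor polynomial at $\theta$. Then $|\rho(x)|\lesssim|x-\theta|^4$ and $|\nabla^2\rho(x)|\lesssim|x-\theta|^2$. The jackknife is linear in $G$, so we treat the two parts separately.

At the mean of $s$ observations, $G_3$ has expectation exactly $G(\theta)+\alpha/s+\beta/s^2$, where $\alpha$ does not depend on $s$. Its jackknife therefore has expectation $G(\theta)-\beta/\{n(n-1)\}$.

Since $\sum_m(\overline D_{-m}-\overline D)=0$, the jackknife of $\rho$ equals
$$\rho(\overline D)-\frac{n-1}n\sum_m\big\{\rho(\overline D_{-m})-\rho(\overline D)-\nabla\rho(\overline D)^\top(\overline D_{-m}-\overline D)\big\}.$$
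Let $\delta=\overline D_{-1}-\theta$, which is independent of $e$. Then $\overline D_{-1}-\overline D=(\delta-e)/n$, and the segment joining these two means lies within $h=|\delta|+|e|/n$ of $\theta$. By symmetry in $m$, the expected absolute value of the display is
$$\lesssim Eh^4+n^{-1}E(h^2|\delta-e|^2)\lesssim E|\delta|^4+n^{-1}E|\delta|^2E|e|^2+n^{-3}E|e|^4 .$$
The result follows from $E|\delta|^2\lesssim n^{-1}E|e|^2$ and $E|\delta|^4\lesssim n^{-2}(E|e|^2)^2+n^{-3}E|e|^4$. □
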